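# Limits of Bias Correction by Postponed Broadcast: A Cube-Root Law for Lost Multicasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Postponed Broadcast (FedPBC), due to Xiang, Ioannidis, Yeh, Joe-Wong and Su, removes the bias of FedAvg when links are active with unknown, time-varying probabilities $p_i^t\ge c$. Its guarantee requires that every client whose upload arrives also hears the multicast at the end of the round. We determine how far this requirement can be relaxed.

Let each multicast be lost with probability at most $\delta\le1/2$, and let $\zeta^2$ bound the gradient dissimilarity. With at least $8/(c\delta)$ clients, the worst-case floor of FedPBC's squared gradient norm is, up to absolute constants,
$$\zeta^2\,\frac{\delta^2}{c^{2/3}}\quad\text{if }\delta^3\le c,\qquad\quad \zeta^2\,\frac{\delta^3}{c}\min\Big\{\log\frac{e\delta^3}{c},\frac1\delta\Big\}\quad\text{if }\delta^3>c .$$
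Thus the bias is negligible exactly when $\delta\ll c^{1/3}$. For any fixed $\delta>0$, the floor grows like $1/c$ as $c\to0$, as it does for FedAvg. The upper bound covers non-convex objectives and arbitrary link dynamics. The lower bound uses scalar quadratics and links that are i.i.d. over rounds. The cube root comes from a connection between lossy implicit gossip and the maximum overhang of a stack of blocks.

## I. INTRODUCTION

In federated learning (FL), a parameter server (PS) trains a model with $m$ clients over links that may fail [1]. Xiang et al. [2] showed that non-uniform link probabilities bias FedAvg. Their remedy, FedPBC, averages the models that arrive in a round and returns the average to the senders at the end of that round. This exchange is doubly stochastic, so all clients have equal influence whatever the link probabilities are.

The argument needs a link that carried an upload to remain up until the postponed multicast. A client that misses the multicast has influenced the others without being influenced in return. We ask how many such events FedPBC can tolerate.

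The later work on implicit gossiping treats unavailable clients, vanishing probabilities and over-the-air aggregation [3]–[6]. Its mixing models still deliver the multicast to all active clients. Wang and Ji [7] instead learn aggregation weights, for time-invariant probabilities.

Packet loss has been studied extensively for average consensus. Fagnani and Zampieri [8] and Gerencsér and Hendrickx [9] consider fixed loss statistics. Frasca and Hendrickx [10] assume that the average is preserved in expectation, which fails here. Touri and Nedić [11] allow time-varying, approximately reciprocal interactions, but their bounds on the influence of an agent deteriorate with the number of agents. Running sums [12] tolerate losses at the cost of per-sender state at the receiver. To our knowledge, no earlier result determines the bias of implicit gossip under lost multicasts.

**Contributions.**

- We characterize the worst-case error floor of FedPBC up to absolute constants (Theorem 1). Time-invariant loss probabilities cost only $\Theta(\delta^2\zeta^2)$. Time variation multiplies this by a factor ranging from $c^{-1/3}$ to $c^{-1}$.
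- We show that a round can spread the clients' influence weights only within one band of relative width $O(\delta)$. A constraint of this kind limits the overhang of $n$ blocks to $\Theta(n^{1/3})$ [13], [14]. We prove an overhang inequality with a drain term (Lemma 2), which gives all regimes of the upper bound. A cascade of client groups gives the matching lower bound.
- We show that the amplification is avoidable. If clients report increments instead of models, the floor is $O(\delta^2\zeta^2)$ for every $c$ (Proposition 2).

## II. PROBLEM FORMULATION

The goal is to minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E\,\ell_i(x;\xi_i)$.

Fix $c\in(0,1]$ and $\delta\in(0,1/2]$. In round $t$, the upload of client $i$ arrives with probability $p_i^t\in[c,1]$. If it arrives, the client misses the multicast with probability $\delta_i^t\in[0,\delta]$. Let $\mathcal A^t$ be the clients whose uploads arrive, and let $\mathcal R^t\subseteq\mathcal A^t$ be those that also hear the multicast.

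We call $(p_i^t,\delta_i^t)_{i,t}$ the *schedule*. It is unknown, and it is fixed or drawn at random before training. Given the schedule, link events are independent across clients and rounds, and independent of the samples.

All clients start at $x^0$. In round $t$, client $i$ draws a sample $\xi_i^t$ and takes $s$ gradient steps of size $\eta_t$ on $\ell_i(\cdot\,;\xi_i^t)$. It reaches $y_i^t=x_i^t-\eta_tG_i^t$, where $G_i^t$ is the sum of the $s$ gradients. FedPBC then sets
$$x_i^{t+1}=\frac1{|\mathcal A^t|}\sum_{j\in\mathcal A^t}y_j^t\ \ \text{ if }i\in\mathcal R^t,\qquad x_i^{t+1}=y_i^t\ \ \text{ otherwise}.\tag{1}$$
The setting of [2] is $\mathcal R^t=\mathcal A^t$. As in [2], we measure the gradient at $\bar x^t=\frac1m\sum_ix_i^t$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For $w\in\mathbb R^m$, let $\bar w$ be its mean and $\mathrm{Var}(w)=\frac1m\sum_i(w_i-\bar w)^2$. Define
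$$B=\frac{\delta^3}{c},\qquad \Lambda=\begin{cases}B^{2/3},&B\le1,\\ B\min\{\log(eB),\,1/\delta\},&B>1.\end{cases}$$

## III. A CASE STUDY ON THE OBJECTIVE INCONSISTENCY OF FedPBC

Write (1) as $x_i^{t+1}=\sum_jW^{(t)}_{ij}y_j^t$. The matrix $W^{(t)}$ is row-stochastic. Let $M^{(t)}$ be its expectation given the schedule. Dropping the round index, put
$$q_i=1-\delta_i,\qquad S_{ij}=\mathbb E\big[\mathbf 1\{i,j\in\mathcal A\}/|\mathcal A|\big]\quad(i\ne j),$$
with $0/0=0$. Then $M_{ij}=q_iS_{ij}$ for $i\neq j$, the array $S$ is symmetric, and $\sum_{i\ne j}S_{ij}\le p_j$. Hence
$$(M^\top w)_j=w_j+\sum_{i\ne j}S_{ij}\,(q_iw_i-q_jw_j).\tag{2}$$
This map preserves nonnegativity and the mean. Any non-uniform invariant vector produces bias.

**Proposition 1.** *Let the schedule be i.i.d. over rounds, and let $\bar M=\mathbb EW^{(t)}$. Suppose that $w\ge0$, $\bar w=1$, $\bar M^\top w=w$ and $V=\mathrm{Var}(w)>0$. For any $L,\zeta>0$, there are scalar quadratics $F_i$ with a common curvature in $(0,L]$ and $\frac1m\sum_i|F_i'-F'|^2\equiv\zeta^2$ for which the following holds. With exact gradients, $x^0=0$, any $s$, and any deterministic $\eta_t\in[0,1/(sL)]$,*
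$$\mathbb E|F'(\bar x^t)|^2\ge V\zeta^2/4\qquad\text{for all }t.$$
*From any other $x^0$, including the minimizer of $F$, the bound holds for the limit inferior if $\sum_t\eta_t=\infty$.*

All proofs are in the Appendix.

**Time-invariant losses.** Suppose $\delta_i^t=\delta_i$. By (2), the mean-one vector with $w_i\propto1/(1-\delta_i)$ is invariant in every round, whatever the $p_i^t$ are. Its entries lie in an interval of length $2\delta$, so $\mathrm{Var}(w)\le\delta^2$. If $\lfloor m/2\rfloor$ clients have $\delta_i=\delta$ and the rest have $\delta_i=0$, then $\mathrm{Var}(w)\ge\frac29\delta^2$. Neither bound involves $c$.

## IV. IMPLICIT GOSSIPING WITH LOST MULTICASTS

For a general schedule, define the *influence weights* backward in time by
$$w^T=\mathbf 1,\qquad w^t=(M^{(t)})^\top w^{t+1}.\tag{3}$$
Thus $w_i^t/m$ is the expected coefficient with which the mixing steps carry client $i$'s update from round $t$ into $\bar x^T$. Since the PS forms only one average per round, all weights are pulled toward nearly the same value.

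**Lemma 1 (Common Band).** *Let $m\ge8/(c\delta)$, $w\ge0$, $\bar w=1$ and $w^+=M^\top w$. There is $\lambda\in(0,1/c]$ such that, for every $j$,*
$$w_j^+=(1-\gamma_j)w_j+\gamma_j\tau_j,\qquad \gamma_j\in[c/4,1],\quad\tau_j\in[\lambda,(1+4\delta)\lambda].$$

**Connection to maximum overhang.** Paterson et al. [14] model a block as a move that rearranges mass within a unit interval and preserves its center of mass. They show that $n$ moves carry a constant amount of mass a distance of only $O(n^{1/3})$. Our intervals have length about $\delta$, and the process forgets its past after about $1/c$ rounds. This suggests a spread of $\delta c^{-1/3}$.

Two further effects matter once this spread exceeds one. The band widens with $\lambda$, and a high band leaks weight to the low-weight clients. The next lemma accommodates both.

**Lemma 2 (Overhang with a Drain).** *Let $\gamma\in(0,1)$ and $\pi,\beta>0$. Let $Z_0,Z_1,\dots$ be finitely supported real random variables with $Z_0\le0$ and $\mathbb P(Z_n>0)\le\pi$. Put $U_n(y)=\mathbb E(Z_n-y)_+$. Suppose there are $a_n<b_n$ and $d_n\ge0$ such that, for all $y\ge0$,*
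$$U_{n+1}(y)\le\begin{cases}(1-\gamma)U_n(y),&y\ge b_n,\\(1-\gamma)U_n(y)-d_n,&y\le a_n.\end{cases}$$
*Let $\chi$ be nondecreasing and locally Lipschitz, zero on $(-\infty,0]$ and positive elsewhere. Call step $n$ free if $a_n>0$ and*
$$\frac{(\chi(a_n)+\chi(b_n))^2}{4\chi(a_n)\chi(b_n)}\le\exp\Big(\frac{\beta d_n}{b_n-a_n}\Big).\tag{4}$$
*Let $\Gamma\ge0$ bound $(b_n-a_n)\big(\sqrt{\chi(b_n)}-\sqrt{\chi(a_n)}\big)^2$ over all steps that are not free. Then, for every $n$,*
$$\mathbb E\int_0^{Z_n}\chi(y)\,dy\le\frac{e^{\beta\pi}\,\Gamma}{\beta\gamma}.$$

For example, take $\chi(y)=y_+^2$, $\beta=\pi=1$, and intervals of length $\delta$. The lemma gives $\mathbb E(Z_n)_+^3\le3e\delta^3/\gamma$.

The proof replaces a function by its chord over the band. This step corresponds to the extreme moves of [14] and to the construction of Chacon and Walsh [15]. We control it with an exponential potential, in place of the second moment and spread used in [14].

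**Lemma 3 (Weight Dispersion).** *If $m\ge8/(c\delta)$, the weights (3) satisfy $\mathrm{Var}(w^t)\lesssim\Lambda$ for every schedule and all $t\le T$.*

**Lemma 4 (Cascade).** *If $m\ge8/(c\delta)$, there are a schedule that is i.i.d. over rounds and a vector $w\ge0$ with $\bar w=1$, $\bar M^\top w=w$ and $\mathrm{Var}(w)\gtrsim\Lambda$.*

**Remark 1.** The construction arranges the clients in groups $0,\dots,K$. In each round, two neighboring groups have perfect uplinks, and the upper one sometimes misses the multicast. This sustains a weight ratio of about $1+\delta/2$ between neighbors, and the ratios compound.

With equal groups, each boundary is served in a fraction $1/K$ of the rounds and can then move about $\delta/K$ of the total weight. The other links leak about $cK\delta$ per round. The two balance at $K\approx c^{-1/3}$.

## V. CONVERGENCE RESULTS

### A. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla\ell_i(\cdot\,;\xi)$ is $L$-Lipschitz.

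**Assumption 2 (Noise).** For every $x$, $\nabla\ell_i(x;\xi_i)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 3 (Finite Gap).** $\Delta:=F(x^0)-\inf F<\infty$.

**Assumption 4 (Heterogeneity).** $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for every $x$.

These are the assumptions of [2], with the gradient-dependent heterogeneity term set to zero. Our lower bound therefore applies to their larger class as well.

### B. Results

**Lemma 5 (Descent Lemma).** *Suppose Assumptions 1–4 hold, and fix a schedule. Let $w^0,\dots,w^T$ be nonnegative, mean-one vectors with $w^t=(M^{(t)})^\top w^{t+1}$ and $\mathrm{Var}(w^t)\le V$. If $\eta_t=\eta\le c^4/(C_0sL)$, where $C_0$ is a large absolute constant, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2\lesssim\frac{\Delta}{\eta sT}+\frac{\eta sL}{c^4}(\sigma^2+m\zeta^2)+V\zeta^2.\tag{5}$$

**Theorem 1.** *Let $c\in(0,1]$, $\delta\in(0,1/2]$ and $m\ge8/(c\delta)$.*

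*(a) Under Assumptions 1–4 and for $\eta\le c^4/(C_0sL)$, FedPBC satisfies (5) with $V=\Lambda$ for every schedule.*

*(b) There are scalar quadratics satisfying Assumptions 1–4 with $\sigma=0$, an initial point, and a schedule that is i.i.d. over rounds, such that*
$$\mathbb E\|\nabla F(\bar x^t)\|^2\gtrsim\Lambda\zeta^2$$
*for every $t$, every $s$, and all deterministic learning rates $\eta_t\in[0,1/(sL)]$.*

**Remark 2.**

1. **On tightness.** For $\eta\propto T^{-1/2}$, the first two terms of (5) vanish as $T\to\infty$. The worst-case floor is therefore $\Theta(\Lambda\zeta^2)$. We have not optimized the vanishing terms or the constants.
2. **On the tolerable loss rate.** For small $\varepsilon$, a floor of order $\varepsilon^2\zeta^2$ is guaranteed if and only if $\delta\lesssim\varepsilon c^{1/3}$. Treating losses as a generic perturbation and dividing by the spectral gap, which can be of order $c$, would require $\delta\lesssim\varepsilon c$.
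3. **On the comparison with FedAvg.** Weighting clients in proportion to $p_i\in[c,1]$ gives a weight variance of up to $(1-c)^2/(4c)$. For $c\le\delta^3e^{1-1/\delta}$, we have $\Lambda=\delta^2/c$. At any fixed loss rate, postponing the broadcast thus leaves the worst-case order in $c$ unchanged.
4. **On deterministic schedules.** Given $T$ and the learning rates, some realization of the schedule in (b) has time-averaged error $\gtrsim\Lambda\zeta^2$, by averaging.

Theorem 1(b) concerns FedPBC rather than all algorithms. Consider an *incremental variant*, modeled on asynchronous local SGD [16]. Each client reports the sum of its local updates since it last heard a multicast. The PS adds $1/m$ times each received report to its own model and multicasts the result to $\mathcal A^t$. Clients that hear it adopt that model and reset their sums. This needs one more vector per client and no per-client state at the PS.

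**Proposition 2.** *Under Assumptions 1–4 and for $\eta\le c^4/(C_0sL)$, the incremental variant satisfies (5) with $V=\delta^2$, for every $m$ and every schedule.*

## APPENDIX

### Proof of Proposition 1

Since $0\le w_i\le m$, we have $V\le m$, so $L_0:=Lc^2V/(8m)\le L$. Set
$$F_i(x)=\frac{L_0}2(x-u_i)^2,\qquad u_i=\frac{\zeta\,(w_i-1-V)}{L_0\sqrt V}.$$
The dissimilarity equals $\zeta^2$. Moreover, $w^\top u=0$ and $F'(x)=L_0x+\zeta\sqrt V$.

The vector $v^t=(\mathbb Ex_i^t)_i$ obeys
$$v^{t+1}=\bar M\big((1-\epsilon_t)v^t+\epsilon_tu\big),\qquad\epsilon_t=1-(1-\eta_tL_0)^s\in[\eta_tL_0,\,L_0/L].$$
Hence $\frac1mw^\top v^t=x^0\prod_{k<t}(1-\epsilon_k)$.

Write $\mathrm{osc}(v)=\max_i v_i-\min_i v_i$. Two given clients both lie in $\mathcal R^t$ with probability at least $c^2/4$, and their rows of $W^{(t)}$ then coincide. So $\bar M$ contracts the oscillation by a factor $1-c^2/4$. Since $\mathrm{osc}(u)\le\zeta m/(L_0\sqrt V)$,
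$$L_0\,\mathrm{osc}(v^t)\le\frac{4L_0^2}{c^2L}\,\mathrm{osc}(u)\le\frac{\zeta\sqrt V}2 .$$
Both $\mathbb E\bar x^t$ and $\frac1mw^\top v^t$ are convex combinations of the entries of $v^t$. Therefore
$$\mathbb EF'(\bar x^t)\ge\frac{\zeta\sqrt V}2-L_0|x^0|\prod_{k<t}(1-\epsilon_k).$$
Jensen's inequality gives both claims. ∎

### Proof of Lemma 1

Let $P=\sum_ip_i\ge8/\delta$. For $i\ne j$, we have $S_{ij}=p_ip_j\theta_{ij}$, where
$$\theta_{ij}=\mathbb E\frac1{2+|\mathcal A\setminus\{i,j\}|}=\int_0^1z\prod_{k\ne i,j}\big(1-p_k(1-z)\big)\,dz .$$
Jensen's inequality gives $\theta_{ij}\ge1/(P+2)$. The integrand is at most $e^{-(1-z)(P-1)}$, so $\theta_{ij}\le1/(P-1)$.

Within this proof, set $\theta_{jj}=1/(P+2)$ and $S_{jj}=p_j^2\theta_{jj}$. Including the term $i=j$ does not change (2). Let $\tilde p_j=\sum_iS_{ij}$. By Jensen's inequality,
$$\sum_{i\ne j}S_{ij}=\mathbb E\big[\mathbf 1\{j\in\mathcal A\}(1-1/|\mathcal A|)\big]\le p_j\Big(1-\frac1{P+1}\Big).$$
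Hence $\tilde p_j\le1$. Also, $\tilde p_j\ge p_jP/(P+2)\ge c/2$.

Equation (2) now has the asserted form, with
$$\gamma_j=\tilde p_jq_j\in[c/4,1],\qquad\tau_j=\frac1{q_j}\cdot\frac{\sum_ip_i\theta_{ij}q_iw_i}{\sum_ip_i\theta_{ij}} .$$
Put $\kappa=(P+2)/(P-1)\le1+0.4\delta$ and $\lambda=\sum_ip_iq_iw_i/(\kappa P)$. Then $0<\lambda\le1/c$, and
$$\lambda\le\tau_j\le\frac{\kappa^2\lambda}{1-\delta}\le(1+0.4\delta)^2(1+2\delta)\lambda\le(1+4\delta)\lambda .\qquad∎$$

### Proof of Lemma 2

*a) A majorant.* We construct compactly supported step functions $\phi_n\le\pi$ on $[0,\infty)$, possibly negative, such that
$$U_n(y)\le f_n(y):=\int_y^\infty\phi_n\qquad(y\ge0).$$
Start with $\phi_0=0$. Given $\phi_n$, write $a,b,d$ for $a_n,b_n,d_n$, and let $\psi=(1-\gamma)\phi_n$. Set $\phi_{n+1}=\psi$ outside $I=[a,b]\cap[0,\infty)$. On $I$, set
$$\phi_{n+1}=\bar\psi-\frac d{b-a}\ \ \text{ if }a>0,\qquad\phi_{n+1}=\pi\ \ \text{ if }a\le0,$$
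where $\bar\psi$ is the average of $\psi$ over $I$. Clearly $\phi_{n+1}\le\pi$.

For $y\ge b$, we have $f_{n+1}=(1-\gamma)f_n\ge U_{n+1}$. If $a>0$, then $f_{n+1}=(1-\gamma)f_n-d\ge U_{n+1}$ on $[0,a]$. The inequality extends to $I$, because $f_{n+1}$ is affine there and $U_{n+1}$ is convex. If $a\le0$, it extends to $I$ because $U_{n+1}$ is $\pi$-Lipschitz on $[0,\infty)$.

*b) The potential.* Let
$$\Phi(\phi)=\int_0^\infty\chi(y)\big(e^{\beta\phi(y)}-1\big)\,dy .$$
Convexity of the exponential gives $\Phi(\psi)\le(1-\gamma)\Phi(\phi_n)$. We claim that $\Phi(\phi_{n+1})-\Phi(\psi)\le e^{\beta\pi}\Gamma$.

If $a\le0$, this difference is at most $e^{\beta\pi}(b-a)\chi(b)$. The step is not free and $\chi(a)=0$, so the claim holds.

If $a>0$, let $\mathsf A$ and $\mathsf H$ be the arithmetic and harmonic means of $\chi$ over $I$. The Cauchy–Schwarz and Jensen inequalities give
$$\frac1{b-a}\int_I\chi e^{\beta\psi}\ge\mathsf H\Big(\frac1{b-a}\int_Ie^{\beta\psi/2}\Big)^2\ge\mathsf He^{\beta\bar\psi}.$$
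Therefore
$$\Phi(\phi_{n+1})-\Phi(\psi)\le(b-a)\,e^{\beta\bar\psi}\big(e^{-\beta d/(b-a)}\mathsf A-\mathsf H\big).\tag{6}$$
Averaging $(\chi(b)-\chi)(\chi-\chi(a))/\chi\ge0$ over $I$ yields
$$\mathsf A+\frac{\chi(a)\chi(b)}{\mathsf H}\le\chi(a)+\chi(b).$$
By the AM–GM inequality, this implies the classical bounds
$$\frac{\mathsf A}{\mathsf H}\le\frac{(\chi(a)+\chi(b))^2}{4\chi(a)\chi(b)},\qquad\mathsf A-\mathsf H\le\big(\sqrt{\chi(b)}-\sqrt{\chi(a)}\big)^2 .$$
The first makes the right side of (6) nonpositive for a free step. The second, with $\bar\psi\le\pi$, proves the claim for the other steps.

*c) Conclusion.* By induction, $\Phi(\phi_n)\le e^{\beta\pi}\Gamma/\gamma$. Using $e^z-1\ge z$ and integrating by parts,
$$\frac{\Phi(\phi_n)}\beta\ge\int_0^\infty\chi\phi_n=\int_0^\infty\chi'f_n\ge\int_0^\infty\chi'U_n=\mathbb E\int_0^{Z_n}\chi .\qquad∎$$

### Proof of Lemma 3

Let $J$ be uniform on $[m]$, and let $\gamma=c/4$. Expectations in this proof are over $J$. We apply Lemma 2 with $n=T-t$.

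*a) One step.* Consider a step $w\mapsto w^+$ as in Lemma 1, and write $\bar\lambda=(1+4\delta)\lambda$. Put
$$Q(y)=\mathbb E(w_J-y)_+,\qquad\hat Q(y)=\mathbb E(y-w_J)_+=Q(y)+y-1,$$
and define $Q^+,\hat Q^+$ likewise from $w^+$.

By convexity, $Q^+\le(1-\gamma)Q$ for $y\ge\bar\lambda$, and $\hat Q^+\le(1-\gamma)\hat Q$ for $y\le\lambda$. Also,
$$\hat Q^+-(1-\gamma)\hat Q=Q^+-(1-\gamma)Q+\gamma(y-1).$$
So, for all $y\notin(\lambda,\bar\lambda)$,
$$Q^+(y)\le(1-\gamma)Q(y)\ \text{ if }y\ge1,\qquad\hat Q^+(y)\le(1-\gamma)\hat Q(y)\ \text{ if }y\le1.\tag{7}$$

Now let $8\le y\le\lambda$. At least half of the clients have $w_j\le2$. Each of them gains at least $\gamma\lambda/2$ and starts at distance at least $6\ge\gamma\lambda/2$ below $y$. For the other clients, $(y-w_j)_+$ does not increase. Thus $\hat Q(y)$, and with it $Q(y)$, drops by at least $\gamma\lambda/4$. Since $Q(y)\le1\le\lambda/8$,
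$$Q^+(y)\le(1-\gamma)Q(y)-\gamma\lambda/8\qquad(8\le y\le\lambda).\tag{8}$$

*b) Large weights.* Let $r=2$ if $B\le1$, and $r=2\log(eB)$ otherwise. Set
$$Y=8+2^{11}B\min\{r,1/\delta\}.$$
Apply Lemma 2 to $Z=w_J-Y$ with
$$\pi=1/Y,\quad\beta=rY,\quad\chi(y)=y_+^r,\quad[a,b]=[\lambda-Y,\bar\lambda-Y],\quad d=\gamma\lambda/8 .$$
Its hypotheses follow from Markov's inequality, (7) and (8).

Every step with $\lambda\ge2Y$ is free. Indeed, $\theta:=\log(\chi(b)/\chi(a))\le8r\delta$ for such a step. The logarithm of the left side of (4) is then
$$2\log\cosh\frac\theta2\le\min\Big\{\frac{\theta^2}4,\theta\Big\}\le16r\delta\min\{r\delta,1\}\le\frac{rYc}{128\delta}=\frac{\beta d}{b-a}.$$

The remaining steps have $b-a\le8\delta Y$ and $b\le5Y$. Bounding the slope of $\sqrt\chi$, we may take $\Gamma=(8\delta Y)^3(r^2/4)(5Y)^{r-2}$. Hence, for an absolute constant $C_1$,
$$\mathbb E(w_J-Y)_+^{r+1}\le(r+1)\frac{4e^r\,\Gamma}{rYc}\le B\,(C_1Y)^r.\tag{9}$$

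*c) The case $B>1$.* Since $\mathbb E(w_J-Y)_+\le1$, Hölder's inequality and (9) give
$$\mathbb E(w_J-Y)_+^2\le C_1YB^{1/r}\lesssim Y.$$
Also, $\mathbb E\min\{w_J,Y\}^2\le Y$. Hence $\mathrm{Var}(w)\lesssim Y\lesssim\Lambda$.

*d) The case $B\le1$.* Here $Y\lesssim1$. By (7), Lemma 2 applies to both $Z=w_J-1$ and $Z=1-w_J$, with the band shifted or reflected accordingly. Take $d=0$, $\beta=\pi=1$ and $\chi(y)=\min\{y_+,Y\}^2$.

If $\lambda>Y+1$, then $\chi(a)=\chi(b)$. Since $\sqrt\chi$ is 1-Lipschitz, we may take $\Gamma=(4\delta(Y+1))^3$. This gives $\mathbb E\min\{|w_J-1|,Y\}^3\lesssim B$. Finally,
$$|w_J-1|\le\min\{|w_J-1|,Y\}+(w_J-Y)_+ .$$
Together with (9), this yields $\mathbb E|w_J-1|^3\lesssim B$, so $\mathrm{Var}(w)\lesssim B^{2/3}$. ∎

### Proof of Lemma 4

*a) The schedule.* Partition the clients into groups $\mathcal G_0,\dots,\mathcal G_K$, containing fractions $\mu_0\ge\dots\ge\mu_K\ge c$ of the clients. Let $\alpha=(1-\delta/2)^{-1}$, and set $w_i=\alpha^k$ on $\mathcal G_k$. At the end we divide $w$ by $\bar w$.

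Each round independently enters a state $k\in\{1,\dots,K\}$ with probability $\nu_k$. In state $k$:

- $p_i=1$ on $\mathcal G_{k-1}\cup\mathcal G_k$, and $p_i=c$ for all other clients, which we call *background* clients;
- $\delta_i=\theta_k$ on $\mathcal G_k$, and $\delta_i=0$ elsewhere.

We claim that some $\theta\in[0,\delta]^K$ makes $\bar M^\top w=w$, provided that, for $k=1,\dots,K$,
$$\frac\delta6\,\nu_k\mu_k\alpha^k\ \ge\ c\,\min\Big\{\alpha^K-1+\delta,\ \ \bar w+\sum_{n\ge k}\nu_n\alpha^n\Big\}.\tag{10}$$

*b) Balancing the flows.* Let $\Psi_k(\theta)$ be the sum of $(\bar M^\top w-w)_j$ over $j\in\mathcal G_{\ge k}$. By (2) and the symmetry of $S$,
$$\Psi_k(\theta)=\sum_{n=1}^K\nu_n\sum_{i\in\mathcal G_{<k},\ j\in\mathcal G_{\ge k}}S_{ij}^{(n)}\big(q_i^{(n)}w_i-q_j^{(n)}w_j\big),$$
where the superscript denotes the state.

Consider first the terms with $n=k$, $i\in\mathcal G_{k-1}$ and $j\in\mathcal G_k$. There are $m^2\mu_{k-1}\mu_k$ of them. In each, the bracket equals $(\theta_k-\delta/2)\alpha^k$, and
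$$S_{ij}^{(k)}=\mathbb E\frac1{|\mathcal A|}\ge\frac1{m(\mu_{k-1}+\mu_k+c)}\ge\frac1{3m\mu_{k-1}}.$$
Their sum is negative at $\theta_k=0$ and positive at $\theta_k=\delta$. In both cases, its magnitude is at least $m$ times the left side of (10).

Every other term involves a background client, and the coefficients $S_{ij}^{(n)}$ involving a given background client sum to at most $c$. We bound these terms in two ways.

- Each bracket has magnitude at most $\alpha^K-1+\delta$. So they total at most $cm(\alpha^K-1+\delta)$ in magnitude.
- Each bracket also has magnitude at most $w_j$. Terms in which $j$ is a background client total at most $cm\bar w$. In the rest, $i$ is a background client, $n\ge k$ and $w_j\le\alpha^n$. These total at most $cm\sum_{n\ge k}\nu_n\alpha^n$.

By (10), $\Psi_k\le0$ on the face $\theta_k=0$, and $\Psi_k\ge0$ on the face $\theta_k=\delta$. The Poincaré–Miranda theorem [17] states that $K$ continuous functions on a $K$-dimensional cube with these sign conditions have a common zero.

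The entries of $\bar M^\top w-w$ always sum to zero. At the common zero, they therefore sum to zero over each group. They are constant within groups by symmetry, so they all vanish. This proves the claim.

*c) The case $B\le1$.* If $c>1/72$, the time-invariant example of Section III suffices.

Otherwise, let $K=\lfloor(72c)^{-1/3}\rfloor\ge1$, so that $K\delta\le1$ and $K+1\le m$. Take $\nu_k=1/K$ and groups as equal as possible. Then $\mu_k\ge1/(4K)\ge c$.

Since $\alpha\le e^\delta$, the right side of (10) is at most $3cK\delta$. The left side is at least $\delta/(24K^2)$. Thus (10) holds. Moreover, $\bar w\le e$ and $|\alpha^j-\alpha^k|\ge|j-k|\delta/2$, so
$$\mathrm{Var}(w/\bar w)=\frac1{2\bar w^2}\sum_{j,k}\mu_j\mu_k(\alpha^j-\alpha^k)^2\gtrsim K^2\delta^2\gtrsim B^{2/3}.$$

*d) The case $B>1$.* Let $B_0$ be a large absolute constant. If $B\le B_0$, apply part (c) with $c$ raised to $\delta^3$. This gives variance $\gtrsim1\gtrsim\Lambda$.

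Suppose $B>B_0$. Let $K$ be the largest integer with $Y:=\alpha^K\le\Lambda/4000$. Then $Y\gtrsim\Lambda$, and $Y\ge200$ if $B_0$ is large. For $k\ge1$, put
$$\mu_k^0=\frac{\delta}{20\sqrt{\alpha^kY}},\qquad|\mathcal G_k|=\lceil m\mu_k^0\rceil ,$$
and place the remaining clients in $\mathcal G_0$.

Since $Y\le\delta^2/(4000c)$, we have $\mu_k^0\ge c\ge1/m$. Hence $\mu_k\in[\mu_k^0,2\mu_k^0]$. We will repeatedly use $\sum_{k\ge0}\alpha^{-k/2}\le4/\delta$. It gives $\sum_{k\ge1}\mu_k\alpha^k\le2/5$, so $\mu_0\ge3/5\ge\mu_1$ and $\bar w\le2$.

Let $\epsilon_k=6c/(\delta\mu_k)\le120c\sqrt{\alpha^kY}/\delta^2$. Then
$$\epsilon_k\le\frac12,\qquad\sum_{k=1}^K\epsilon_k\le\frac{480Y}B\le\frac18\log(eB).$$
For (10), it suffices that
$$\nu_k\alpha^k\ge\epsilon_k\Big(2+\sum_{n\ge k}\nu_n\alpha^n\Big).\tag{11}$$

Define $R_k=2\prod_{n=k}^K(1-\epsilon_n)^{-1}$, $R_{K+1}=2$, and $\tilde\nu_k=\epsilon_kR_k\alpha^{-k}$. Since $R_k-R_{k+1}=\tilde\nu_k\alpha^k$, the vector $\tilde\nu$ satisfies (11) with equality. Also, $R_1\le2\exp(2\sum_k\epsilon_k)\le2(eB)^{1/4}$. Consequently,
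$$\sum_k\tilde\nu_k\le\frac{480R_1\sqrt Y}{B}\lesssim B^{-1/4}\sqrt{\log(eB)} .$$
For large $B_0$, this sum is at most one. Scaling $\tilde\nu$ up to a probability vector $\nu$ preserves (11).

Finally, $1-\alpha^{-3/2}\le3\delta/4$ gives
$$\frac1m\sum_iw_i^2\ge\frac{\delta}{20\sqrt Y}\sum_{k=1}^K\alpha^{3k/2}\ge\frac{Y-1}{15}.$$
Thus $\mathrm{Var}(w/\bar w)\ge(Y-1)/60-1\gtrsim\Lambda$. ∎

### Proof of Lemma 5

Let $h=\eta s$, and let $\mathcal F^t$ be the history before round $t$. For a random vector $X$ and a sequence $(a_t)$, write
$$\|X\|_*=(\mathbb E\|X\|^2)^{1/2},\qquad\langle a\rangle=\Big(\frac1T\sum_{t<T}a_t^2\Big)^{1/2}.$$
Put $H_t=\max_i\|\nabla\ell_i(x_i^t;\xi_i^t)\|_*$. All these moments are finite, by induction on $t$.

Lemma 3 of [2] gives
$$\|G_i^t-s\nabla\ell_i(x_i^t;\xi_i^t)\|\le\frac{(1+\eta L)^s-1-s\eta L}{\eta L}\,\|\nabla\ell_i(x_i^t;\xi_i^t)\|.$$
For $hL\le1$, the coefficient is at most $shL$. In particular, $\eta\|G_i^t\|_*\le2hH_t$.

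*a) A weighted average.* Let $z^t=\frac1m\sum_iw_i^tx_i^t$, so $z^0=x^0$. The recursion for $w^t$ gives
$$\mathbb E[z^{t+1}-z^t\mid\mathcal F^t]=-\frac\eta m\sum_iw_i^t\,\mathbb E[G_i^t\mid\mathcal F^t].\tag{12}$$

Let $\Theta_t=\max_{i,j}\|x_i^t-x_j^t\|_*$. The difference $x_i^{t+1}-x_j^{t+1}$ vanishes if $i,j\in\mathcal R^t$, which has probability at least $c^2/4$. Otherwise, it is a convex combination of differences $y_k^t-y_l^t$, with coefficients independent of those differences. Hence
$$\Theta_{t+1}\le(1-c^2/8)\Theta_t+4hH_t.$$
Since $\Theta_0=0$, we get $\langle\Theta\rangle\le32hc^{-2}\langle H\rangle$.

Define $D_t=\max_i\|x_i^t-z^t\|_*+\|z^{t+1}-z^t\|_*$. The same convexity argument gives $D_t\le2\Theta_t+2hH_t$, so
$$\langle D\rangle\lesssim hc^{-2}\langle H\rangle.\tag{13}$$

*b) Descent.* About $z^t$ and $w^t$, this part uses only $z^0=x^0$, (12), (13), $w^t\ge0$, $\bar w^t\in[1,2]$ and $\mathrm{Var}(w^t)\le V$.

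Let $g_t=\|\nabla F(z^t)\|_*$. The assumptions give $H_t\le\sigma+LD_t+\sqrt m\,\zeta+g_t$. By (13), for large $C_0$,
$$\langle H\rangle\le2\big(\sigma+\sqrt m\,\zeta+\langle g\rangle\big).\tag{14}$$

By Cauchy–Schwarz, $\|\frac1m\sum_iw_i^t\nabla F_i(z^t)-\bar w^t\nabla F(z^t)\|\le\sqrt V\zeta$. So the right side of (12) equals $-h(\bar w^t\nabla F(z^t)+\varepsilon_t)$, where
$$\|\varepsilon_t\|_*\le\sqrt V\zeta+2LD_t+2hLH_t .$$
Smoothness now yields
$$\mathbb EF(z^{t+1})-\mathbb EF(z^t)\le-\frac h2g_t^2+\frac h2\|\varepsilon_t\|_*^2+\frac L2D_t^2 .$$
Summing over $t$ and using (13),
$$\langle g\rangle^2\lesssim\frac\Delta{hT}+V\zeta^2+\frac{hL}{c^4}\langle H\rangle^2 .$$
Insert (14). Since $hL/c^4\le1/C_0$, the resulting multiple of $\langle g\rangle^2$ can be absorbed on the left. Finally, $\|\nabla F(\bar x^t)\|_*\le g_t+LD_t$, and (5) follows from (13) and (14). ∎

### Proof of Theorem 1

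For (a), condition on the schedule and apply Lemma 5 to the weights (3), whose variance is bounded by Lemma 3. For (b), apply Proposition 1 to the schedule and weights of Lemma 4. ∎

### Proof of Proposition 2

Condition on the schedule, and keep the notation of the proof of Lemma 5. Let $x^t$ be the model of the PS, and let $b_i^t$ be the sum stored by client $i$, with $b_i^0=0$. Writing $b_i^+=b_i^t-\eta G_i^t$, the updates are
$$x^{t+1}=x^t+\frac1m\sum_{i\in\mathcal A^t}b_i^+,\qquad b_i^{t+1}=\mathbf 1\{i\notin\mathcal R^t\}\,b_i^+ .$$

Define $w_i^T=1$ and $w_i^t=p_i^t+(1-p_i^tq_i^t)w_i^{t+1}$. This is a convex combination of $1/q_i^t$ and $w_i^{t+1}$. So $w_i^t\in[1,1+2\delta]$ and $\mathrm{Var}(w^t)\le\delta^2$. Taking expectations over the links shows that $z^t=x^t+\frac1m\sum_iw_i^tb_i^t$ satisfies (12).

Let $\Xi_t=\max_i\|b_i^t\|_*$ and $\Theta_t=\max_i\|x_i^t-x^t\|_*$. Each client lies in $\mathcal R^t$ with probability at least $c/2$, and $\|x^{t+1}-x^t\|_*\le\Xi_t+2hH_t$. Therefore
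$$\Xi_{t+1}\le(1-c/4)\Xi_t+2hH_t,\qquad\Theta_{t+1}\le(1-c/4)\Theta_t+\Xi_t+4hH_t .$$
Hence $\langle\Xi\rangle\le8hc^{-1}\langle H\rangle$ and $\langle\Theta\rangle\le48hc^{-2}\langle H\rangle$.

Since $\|z^t-x^t\|_*\le2\Xi_t$, we have $D_t\lesssim\Theta_t+\Xi_t+hH_t$, which gives (13). Part (b) of the proof of Lemma 5 now applies with $V=\delta^2$. ∎
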